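# Minimax Inference for Columns and Entries of the Optimal Linear Quadratic Gain: A Polynomial Gap Between Sequential and Passive Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a prescribed column or entry of the optimal feedback gain can be inferred in noisy linear quadratic reinforcement learning. The state dimension $d$ and the input dimension $p\le d$ may grow with the number $n$ of episodes, and no sparsity is assumed. The horizon is fixed and the cost matrices are known. The model matrices, the inverse input costs and the directional fourth moments of the noise are bounded. The experimenter observes the states and chooses initial states and inputs of at most unit average power per coordinate.

For a column, the minimax squared error has order $\min\{1,p/n+d/n^2\}$ over sequential experiments. Over passive experiments, whose policies are fixed in advance, it has order $\min\{1,p/n+dp/n^2\}$. The sample thresholds are therefore $p+\sqrt d$ and $\sqrt{dp}$. A policy gradient method attains the sequential rate. When $p\asymp\sqrt d$, every fixed number of rounds of redesign loses a power of $d$.

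For an entry, we find both minimax rates once $n$ exceeds the respective threshold by a sufficiently large multiple of $\log(2p)$. In that range we construct a sequential confidence interval whose length has the optimal order, with a finite-sample coverage bound.

## 1 Introduction

A controller learned from data should come with a statement of its uncertainty. In linear quadratic reinforcement learning (LQ RL) the optimal controller is a gain matrix, and the natural statements concern its parts. A column says how all inputs should respond to one state variable. An entry says how one input should respond to it.

Pan, Lu, Wang, Li, Jiang and Kong [1] study this problem over a finite horizon. They consider a model-based route, in which the system is known or identified under a fixed policy, and a model-free route that uses only observed costs. For both they give limit theorems and online bootstrap intervals for entries of the gain. Their theory describes the fluctuations of particular algorithms. It leaves open how short a valid interval can be, which experiment produces it, and whether inference is possible when the system is too large to identify.

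We answer these questions up to constants, for experiments that can choose their initial states. The answer depends polynomially on whether the experiment is revised as data arrive. Each coordinate of the cost gradient is an inner product of two long vectors: the response to a probing input and the response to the current policy. This inner product can be estimated well before the system can. A sequential experiment can put all its input power into measuring the second response. A passive experiment does not know which policy will matter, and must spread its power over $p$ directions.

### 1.1 Main Contribution

Under the boundedness and power conditions of Section 2, the minimax squared errors have the following orders, where $\delta=p/n+d/n^2$.

| Target | Sequential experiments | Passive experiments |
|---|---|---|
| Column | $\min\{1,\delta\}$ | $\min\{1,\ p/n+dp/n^2\}$ |
| Entry | $\delta/p^2+\delta^2/p$ | $1/n+d/n^2$ |

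The first row holds for all $n$. The second holds for $n\ge C(p+\sqrt d)\log(2p)$ and $n\ge C\sqrt{dp}\log(2p)$, respectively.

1. **Matching bounds.** We prove upper and lower bounds for all four cells. The upper bounds need only fourth moments. The lower bounds hold with standard Gaussian noise, identity costs and a known state transition matrix.

2. **Optimal intervals.** In the sequential range above, we construct an interval of minimax length, up to a constant. Its coverage falls short of the nominal level by at most $C\sqrt\delta$. For fixed $p$ it is asymptotically valid whenever $d=o(n^2)$.

3. **Necessary features of the experiment.** Estimating a column to a small constant error with $J$ rounds of design requires order $\sqrt d\,p^{1/(2J)}$ episodes or more. With open-loop episodes that reveal only their total cost, it requires order $d$ or more.

For example, let $p\asymp\sqrt d$. The sequential threshold is $d^{1/2}$ and the passive threshold is $d^{3/4}$. A pilot study followed by one redesigned experiment needs at least order $d^{5/8}$ episodes.

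Section 2 states the problem. Sections 3 and 4 give the estimator and the interval, and Section 5 gives the theorems. Section 6 concludes. The proofs are in the appendices.

### 1.2 Related Work

Wang and Janson [2] derive asymptotic confidence regions for LQ control in fixed dimension. Recent work [3, 4] improves Gaussian and bootstrap approximations for averaged stochastic approximation toward order $n^{-1/2}$. These results calibrate a given estimator, whereas we optimize over estimators and experiments.

Tu and Recht [5] obtain excess cost of order $dp/n$ for learning a whole controller on a family of systems. Wagenmaker, Simchowitz and Jamieson [6] show that task-specific exploration optimizes the leading $1/n$ term for a fixed system. The term $1/(np)$ in our entry rate is a gain of that kind. The gap between our sample thresholds comes from terms of order $1/n^2$.

Our use of inner products follows work on estimation without learning. Kong and Valiant [7] estimate explained variance from order $\sqrt d$ isotropic samples. Kong, Valiant and Brunskill [8] estimate the optimal value of a Gaussian contextual bandit, and show that with known covariance adaptivity saves at most logarithmic factors. For the optimal LQ gain, we find that it saves a power of the dimension.

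Several ingredients have earlier sources. Multiplying the outputs of independent experiments to obtain an unbiased gradient is the principle of iterative feedback tuning [9], and random sign probes are used for systems with many inputs in [10]. Aligning queries with the current iterate strengthens the signal in bandit optimization [11]. Our correction step is a form of debiasing [12], and Student intervals from independent replicates are studied in [13]. The lower bounds use Bayesian Cramér–Rao inequalities [14, 15]. The recursion between information and alignment in Appendix B.6 is modeled on query lower bounds for PCA [16].

## 2 Problem formulation

An episode follows
$$x_{t+1}=Ax_t+Bu_t+\omega_t,\qquad t=0,\dots,T-1,$$
with $x_t\in\mathbb R^d$ and $u_t\in\mathbb R^p$. Its cost is
$$\sum_{t<T}\left(x_t^\top Q_tx_t+u_t^\top R_tu_t\right)+x_T^\top Q_Tx_T .$$
The optimal policy is $u_t=-K_t^\star x_t$, where [17]
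$$K_t^\star=(R_t+B^\top P_{t+1}B)^{-1}B^\top P_{t+1}A,\qquad P_t=Q_t+A^\top P_{t+1}(A-BK_t^\star),\qquad P_T=Q_T .$$

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a random vector $X$, put $\|X\|_r=(\mathbb E|X|^r)^{1/r}$ and $[X]=\sup_{|e|=1}\|e^\top X\|_4$.

**Assumption 2.1 (Model class).** We have $1\le p\le d$ and $d\ge4$. The matrices $Q_t\succeq0$ and $R_t\succ0$ are known. The noise is centered and i.i.d. over times and episodes. For a known $L\ge3$,
$$\|A\|,\ \|B\|,\ \|Q_t\|,\ \|R_t\|,\ \|R_t^{-1}\|,\ [\omega_t]\ \le L .$$

**Assumption 2.2 (Experiments).** The experimenter runs $n$ episodes and observes all states. The experimenter chooses each initial state and input, subject to $|x_0|^2\le d$ and $|u_t|^2\le p$.

We distinguish three kinds of design, each of which may use independent randomization.

- In a *sequential* design, each choice may depend on all earlier observations.
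- In a *$J$-round* design, the episodes are divided in advance into $J$ consecutive groups. A choice may depend on earlier groups and on the past of its own episode.
- A *passive* design is a one-round design. This includes data collected under fixed, possibly nonlinear, feedback policies that obey Assumption 2.2.

Fix unit vectors $v\in\mathbb R^d$ and $w\in\mathbb R^p$, known to the experimenter. The targets are the *column* and the *entry*
$$\kappa=K_0^\star v,\qquad \theta=w^\top K_0^\star v .$$
All results also apply to $K_t^\star$: the algorithms drop the first $t$ stages of the cost, and the gains in the lower bounds do not depend on $t$.

Let $\mathcal R_{\rm seq}(\kappa)$ be the infimum, over sequential designs and estimators, of the largest value of $\mathbb E|\widehat\kappa-\kappa|^2$ in the model class. Define $\mathcal R_{\rm pas}(\kappa)$, $\mathcal R_{\rm seq}(\theta)$ and $\mathcal R_{\rm pas}(\theta)$ in the same way.

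### 2.1 Preliminaries

Constants $c,C$, and those implicit in $\asymp$, depend only on $T$ and $L$ unless stated otherwise. Put
$$\delta=\frac pn+\frac d{n^2},\qquad \delta_{\rm pas}=\frac pn+\frac{dp}{n^2},\qquad \varepsilon^2=\frac{\delta}{p^2}+\frac{\delta^2}{p}.$$

Let $\boldsymbol u=(u_0,\dots,u_{T-1})$. The observable *response* of an episode is
$$z=\left(Q_1^{1/2}x_1,\dots,Q_T^{1/2}x_T,\ R_0^{1/2}u_0,\dots,R_{T-1}^{1/2}u_{T-1}\right).$$
Its dimension is at most $2dT$. Unrolling the dynamics gives
$$z=Fx_0+G\boldsymbol u+\zeta,$$
where $\zeta$ is a centered linear function of the noise. With $H=G^\top G$, Assumption 2.1 gives
$$\|F\|,\ \|G\|,\ [\zeta]\le C,\qquad L^{-1}I\preceq H\preceq C_0I,$$
for a constant $C_0$ computable from $T$ and $L$.

The gains do not depend on the noise law. In the noiseless problem started at $v$, the optimal input minimizes $|Fv+G\boldsymbol u|^2$. Hence $\kappa$ is the first block of
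$$\beta^\star=H^{-1}G^\top Fv .$$
Writing $\bar w=(w,0,\dots,0)\in\mathbb R^{pT}$, we have $\theta=\bar w^\top\beta^\star$. We also need the vector $\psi^\star=H^{-1}\bar w$.

## 3 Policy gradient descent with amplified responses

Both $\beta^\star$ and $\psi^\star$ solve an equation
$$H\beta=G^\top Fv'+\bar w',\tag{1}$$
with $(v',w')=(v,0)$ and $(0,w)$, respectively. Put $y(\beta)=G\beta-Fv'$. The gradient of the quadratic objective associated with (1) is $G^\top y(\beta)-\bar w'$.

### 3.1 Gradient estimation

We first estimate $y(\beta)$ from $m$ episodes, in one of two modes.

*Sequential mode.* Set $a=\sqrt{p/(1+|\beta|^2)}$. Run the episodes with $x_0=-av'$ and $\boldsymbol u=a\beta$, and let $\widehat y$ be the average of $z/a$. Then
$$\widehat y=y(\beta)+\sqrt{(1+|\beta|^2)/p}\;\bar\zeta,\tag{2}$$
where $\bar\zeta$ is an average of $m$ copies of $\zeta$.

*Passive mode.* In each episode draw independent uniform signs $\xi_0\in\{\pm1\}$ and $\xi\in\{\pm1\}^{pT}$, and use $x_0=\xi_0v'$ and $\boldsymbol u=\xi$. Let $\widehat y$ be the average of $(\xi^\top\beta-\xi_0)z$. These episodes do not depend on $\beta$.

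In either mode, run $m$ further episodes with $x_0=0$ and independent sign inputs $\boldsymbol u=\xi_i$. From their responses $z_i$, form
$$\widehat g=\frac1m\sum_{i=1}^m\xi_i\langle z_i,\widehat y\rangle-\bar w'.\tag{3}$$
All these episodes satisfy Assumption 2.2. Set $\rho=p$ in sequential mode and $\rho=1$ in passive mode, and let
$$s_m^2=\frac1m+\frac d{\rho m^2}.$$

**Lemma 3.1 (Gradient noise).** For every fixed $\beta$,
$$\mathbb E\widehat g=G^\top y(\beta)-\bar w',\qquad [\widehat g-\mathbb E\widehat g]^2\le C(1+|\beta|^2)s_m^2 .$$

### 3.2 The iteration

The index below counts the remaining steps, so the batches grow toward the end. The constant $C_1$ is fixed in Appendix A.2.

**Algorithm 1** (input: $(v',w')$, a mode, and a budget $n$).

1. Set $\eta=1/C_0$, $n_0=\lceil C_1(p+\sqrt{dp/\rho})\rceil$, $\ell=\lfloor n/(8n_0)\rfloor$ and $\beta_\ell=0$.
2. For $j=\ell,\dots,1$, compute $\widehat g_j$ at $\beta_j$ with batch size $m_j=n_0+\lfloor n/(8j^2)\rfloor$, and set $\beta_{j-1}=\beta_j-\eta\widehat g_j$.
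3. Return $\beta_0$.

The algorithm uses $2\sum_jm_j\le n$ episodes. Its first output block, for the input $(v,0)$, is our estimator of $\kappa$. It never forms an estimate of $A$ or $B$.

## 4 Statistical inference for an entry of the gain

The error of $\bar w^\top\beta_0$ equals $\langle G\psi^\star,y(\beta_0)\rangle$. Once $\psi^\star$ has been estimated, both factors can be measured at full power, and their inner product can be subtracted.

**Algorithm 2** (input: $n$ and a number $\mathcal B$ of replicates). All steps use sequential mode, with $n'=\lfloor n/(3\mathcal B+1)\rfloor$.

1. Run Algorithm 1 on $(0,w)$ with budget $n'$, obtaining $\widehat\psi$.
2. Keeping $\widehat\psi$ fixed, repeat the following independently $\mathcal B$ times.
   - Run Algorithm 1 on $(v,0)$ with budget $n'$, obtaining $\beta_0$.
   - Use (2), with $n'$ episodes each, to obtain an estimate $\widehat y_0$ of $G\beta_0-Fv$ and then an estimate $\widehat y_\psi$ of $G\widehat\psi$.
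   - Record $\widehat\theta=\bar w^\top\beta_0-\langle\widehat y_\psi,\widehat y_0\rangle$.

For $\mathcal B\ge2$, let $\bar\theta$ and $\widehat\sigma$ be the sample mean and standard deviation of the recorded values. Given $\alpha\in(0,1)$ and any $\tau>0$, report
$$\mathrm{CI}=\bar\theta\pm\left(t_{\mathcal B-1,1-\alpha/2}\,\frac{\widehat\sigma}{\sqrt{\mathcal B}}+\tau\varepsilon\right),\tag{4}$$
where $t_{\mathcal B-1,1-\alpha/2}$ is the Student quantile. The margin $\tau\varepsilon$ removes the need for a lower bound on the variance.

## 5 Theoretical properties

Assumptions 2.1 and 2.2 are in force throughout this section.

### 5.1 Minimax rates

**Theorem 5.1 (A column of the optimal gain).** For every $n\ge1$,
$$\mathcal R_{\rm seq}(\kappa)\asymp\min\{1,\delta\},\qquad \mathcal R_{\rm pas}(\kappa)\asymp\min\{1,\delta_{\rm pas}\}.$$
Algorithm 1 attains both rates, in the corresponding modes.

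Thus uniformly consistent estimation is possible exactly when $n/(p+\sqrt d)\to\infty$ for sequential designs, and exactly when $n/\sqrt{dp}\to\infty$ for passive designs.

**Theorem 5.2 (An entry of the optimal gain).** There is a constant $C_2$ such that
$$\mathcal R_{\rm seq}(\theta)\asymp\varepsilon^2\qquad\text{if } n\ge C_2(p+\sqrt d)\log(2p),$$
$$\mathcal R_{\rm pas}(\theta)\asymp\frac1n+\frac d{n^2}\qquad\text{if } n\ge C_2\sqrt{dp}\log(2p).$$
The first rate is attained by Algorithm 2 with $\mathcal B=1$, and the second by $\bar w^\top\beta_0$ from Algorithm 1.

The sequential lower bound holds for all $n\ge p+\sqrt d$. The passive lower bound $c\min\{1,1/n+d/n^2\}$ holds for all $n$.

**Remark.** The term $\delta/p^2$ is the cost of measuring an inner product along known directions. The term $\delta^2/p$ is the cost of not knowing those directions. The ratio of the sequential rate to the passive rate is at most $1/p+\delta$.

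### 5.2 Non-asymptotic validity and optimality of the interval

**Theorem 5.3 (Confidence intervals).**

(a) Fix $\mathcal B\ge2$, $\alpha$ and $\tau$, and allow constants to depend on them. If $n\ge C_2(p+\sqrt d)\log(2p)$, then for every system in the class,
$$\mathbb P(\theta\in\mathrm{CI})\ge1-\alpha-C\sqrt\delta,\qquad \mathbb E\,\mathrm{length}(\mathrm{CI})\le C\varepsilon .$$

(b) Consider any interval with coverage at least $3/4$ throughout the class. If its design is sequential and $n\ge p+\sqrt d$, its worst-case expected length is at least $c\varepsilon$. If its design is passive, that length is at least $c\min\{1,n^{-1/2}+\sqrt d/n\}$.

### 5.3 Restricted experiments

**Theorem 5.4 (Few rounds, or costs only).**

(a) For each $J$ there is $c_J>0$, depending also on $T$, with the following property. If $n\le c_J\sqrt d\,p^{1/(2J)}$, every $J$-round design and estimator has worst-case risk $\mathbb E|\widehat\kappa-\kappa|^2\ge c_J$.

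(b) Suppose that $(x_0,\boldsymbol u)$ is chosen before each episode, possibly using earlier episodes, and only the total cost is observed. Then every estimator of $\kappa$ has worst-case risk at least $c\min\{1,d/n\}$.

We do not claim that (a) is sharp for $J\ge2$. Part (b) does not cover cost observations made under state feedback.

## 6 Conclusion

With chosen initial states and a fixed horizon, a column of the optimal gain can be estimated once the number of episodes passes $p+\sqrt d$. An interval of optimal length for an entry is available after a further logarithmic factor. Passive data cannot match this when both $p$ and $d/p$ are large, however they are analyzed.

Our constants may grow exponentially with the horizon. The sharp horizon dependence, the entry rates below the ranges of Theorem 5.2, and the exact threshold for $J\ge2$ rounds are not settled here.

## Appendix A Proofs of the upper bounds

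We use three elementary moment bounds.

- If $X\in\mathbb R^k$, then $\|X\|_4^2\le k[X]^2$.
- An average of $m$ independent copies of $X$ satisfies $[\bar X-\mathbb EX]\le C[X]/\sqrt m$.
- If $\mathbb E[Y\mid X]=0$, then $\|X+Y\|_4^2\le\|X\|_4^2+4\|Y\|_4^2$.

The last follows from $\mathbb E|X+Y|^4\le\mathbb E|X|^4+8\mathbb E|X|^2|Y|^2+3\mathbb E|Y|^4$.

### A.1 Proof of Lemma 3.1

In both modes, $\mathbb E\widehat y=y(\beta)$ and
$$[\widehat y-y(\beta)]^2\le \frac{C(1+|\beta|^2)}{\rho m}.$$
In sequential mode this follows from (2). In passive mode it follows from Khintchine's inequality and the independence of the signs from $\zeta$. Consequently
$$\|\widehat y\|_4^2\le C(1+|\beta|^2)\,m s_m^2.\tag{5}$$

Fix a unit vector $e$. Given $\widehat y$, the variables $(e^\top\xi_i)\langle G\xi_i+\zeta_i,\widehat y\rangle$ are i.i.d., with mean $e^\top G^\top\widehat y$ and $L^4$ norm at most $C|\widehat y|$. This proves unbiasedness and gives
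$$\|e^\top(\widehat g-\mathbb E\widehat g)\|_4\le C\|\widehat y\|_4/\sqrt m+C[\widehat y-y(\beta)]\le C\sqrt{1+|\beta|^2}\,s_m.\qquad\square$$

### A.2 Accuracy of the iterates

Let $e_j$ be $\beta_j$ minus the solution of (1). That solution has norm at most $C$. Put $\delta_\rho=ps_n^2$, which equals $\delta$ or $\delta_{\rm pas}$ according to the mode. Choose a constant $q\in[1/2,1)$ with $\|I-\eta H\|\le q$. Then
$$e_{j-1}=(I-\eta H)e_j-\eta\nu_j,$$
where $\nu_j$ is the conditionally centered gradient noise. Lemma 3.1 gives
$$\|e_{j-1}\|_4^2\le q^2\|e_j\|_4^2+Cps_{m_j}^2\left(1+\|e_j\|_4^2\right).$$
For $C_1\ge1$ we have $ps_{m_j}^2\le\min\{2/C_1,\ 64j^4\delta_\rho\}$. Fix $C_1$ so that $q^2+2C/C_1\le q$. Iterating yields
$$\|e_j\|_4^2\le C\min\{1,\ q^{\ell-j}+(j+1)^4\delta_\rho\}.\tag{6}$$

We also have
$$e_0=(I-\eta H)^\ell e_\ell-\eta\sum_{j=1}^\ell(I-\eta H)^{j-1}\nu_j.\tag{7}$$
The summands are orthogonal. By Lemma 3.1 and (6),
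$$|\mathbb Ee_0|\le Cq^\ell,\qquad \|\operatorname{Cov}(e_0)\|\le C\sum_jq^{2j}j^4s_n^2\le C\delta_\rho/p.\tag{8}$$

Since $\ell\ge n/(8n_0)-1$ and $\min\{1,n_0/n\}^2\le C\delta_\rho$,
$$q^\ell\le C\min\{1,\delta_\rho^2\}.\tag{9}$$
If $n\ge Cn_0\log(2p)$ with $C$ large, then also $q^\ell\le1/p$ and $\delta_\rho\le1$. In that range,
$$q^{2\ell}\le C\delta_\rho^2/p.\tag{10}$$

### A.3 Upper bounds in Theorems 5.1 and 5.2

Equations (6) and (9) prove the upper bounds in Theorem 5.1. Equations (8) and (10) show that $\bar w^\top\beta_0$ has squared error at most $C\delta_\rho/p$. In passive mode this is $C(1/n+d/n^2)$.

For Algorithm 2, write $n$ for $n'$, which changes the rates only by constants. Put $\Delta=\bar w-H\widehat\psi$. By (6) and (9), $\|\Delta\|_4\le C\sqrt\delta$. Since $G^\top y(\beta_0)=He_0$,
$$\widehat\theta-\theta=\Delta^\top e_0+X_0+X_0',\tag{11}$$
where
$$X_0=-\langle G\widehat\psi,\widehat y_0-y(\beta_0)\rangle,\qquad X_0'=-\langle\widehat y_\psi-G\widehat\psi,\widehat y_0\rangle .$$

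The vector $\widehat\psi$ is independent of $(\beta_0,\widehat y_0)$. Thus (8) and (10) give $\mathbb E(\Delta^\top e_0)^2\le C\delta^2/p$. Equations (2), (5) and (6) give
$$\mathbb EX_0^2+\mathbb EX_0'^2\le\frac C{np}\left(1+\frac d{np}\right)=\frac{C\delta}{p^2}.$$
Hence $\mathbb E(\widehat\theta-\theta)^2\le C\varepsilon^2$. $\square$

### A.4 Proof of Theorem 5.3(a)

The length bound follows from A.3. For coverage, we condition on $\widehat\psi$ and compare one replicate with a centered Gaussian. Put $U=1+|\Delta|/\sqrt\delta$. Unconditionally, $\|U\|_4\le C$.

*Decomposition.* For $j\ge1$, let $\widehat y_j$ be the response estimate at step $j$, and put
$$\Delta_j=-\eta(I-\eta H)^{j-1}\Delta,\qquad X_j=\langle G\Delta_j,\widehat y_j-y(\beta_j)\rangle,\qquad X_j'=\Delta_j^\top(\widehat g_j-G^\top\widehat y_j).$$
By (7) and (11), $\widehat\theta-\theta$ equals $\sum_{j=0}^\ell(X_j+X_j')$ plus a conditionally deterministic term. By (10), that term has size at most $C|\Delta|q^\ell\le CU\varepsilon\sqrt\delta$.

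The increments occur in the order $X_\ell,X_\ell',\dots,X_0,X_0'$. Given its past, each increment with index $j$ is an average of $m_j$ centered i.i.d. variables, where $m_0=n$. Define
$$r_0=\sqrt{(1+|\widehat\psi|^2)/p},\qquad r_j=q^j|\Delta|\quad(j\ge1).$$
The summands of $X_j$ and $X_j'$ have conditional $L^4$ norms at most $Cr_j\sqrt{1+|\beta_j|^2}$ and $Cr_j|\widehat y_j|$. The conditional variances of the two increments have the forms
$$\lambda_j(1+|\beta_j|^2)/m_j,\qquad \widehat y_j^\top\Lambda_j\widehat y_j/m_j,$$
where $\lambda_j$ and $\Lambda_j\succeq0$ depend only on $\widehat\psi$, and $\lambda_j,\|\Lambda_j\|\le Cr_j^2$. Moreover,
$$r_js_{m_j}\le Cq^j(j+1)^2U\varepsilon.\tag{12}$$

*The variances are nearly deterministic.* Let $\widetilde y_j$ be (2) with $\beta^\star$ in place of $\beta_j$ and the same noise. Put $M_j=1+d/(pm_j)=m_js_{m_j}^2$. Then
$$\|\widehat y_j-\widetilde y_j\|_2\le C\sqrt{M_j}\,\|e_j\|_2,\qquad \|\widehat y_j\|_4+\|\widetilde y_j\|_4\le C\sqrt{M_j}.$$
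Expand $\widetilde y_j^\top\Lambda_j\widetilde y_j$ in its $m_j$ independent noise vectors. The linear, diagonal and off-diagonal parts have standard deviations at most $Cr_j^2$ times
$$m_j^{-1/2},\qquad \frac d{p\,m_j^{3/2}},\qquad \frac{\sqrt d}{p\,m_j},$$
respectively. Each of these is at most $M_j/\sqrt{m_j}$. Therefore each conditional variance $V$ with index $j$ has a counterpart $\bar V\ge0$, depending only on $\widehat\psi$, such that
$$\mathbb E|V-\bar V|\le Cr_j^2s_{m_j}^2\left(\|e_j\|_2+m_j^{-1/2}\right).\tag{13}$$

*Gaussian replacement.* Let $\phi$ have three bounded derivatives, and consider $\mathbb E\phi((\widehat\theta-\theta)/\varepsilon)$. Replace the increments, from last to first, by independent $N(0,\bar V)$ variables.

For an increment with index $j$, the conditional Lindeberg argument first replaces it by $N(0,V)$, at cost $C(r_js_{m_j}/\varepsilon)^3m_j^{-1/2}$. Replacing $V$ by $\bar V$ then costs $C\,\mathbb E|V-\bar V|/\varepsilon^2$. Sum these costs using (6), (9), (12), (13) and $m_j^{-1/2}\le C(j+1)\sqrt\delta$. For some $\sigma=\sigma(\widehat\psi)$ and a standard normal $Z$, we obtain
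$$\left|\mathbb E\left[\phi\!\left(\frac{\widehat\theta-\theta}{\varepsilon}\right)\Bigm|\widehat\psi\right]-\mathbb E_Z\phi(\sigma Z)\right|\le C_\phi U^3\sqrt\delta.\tag{14}$$
Here $C_\phi$ depends on $\phi$ only through its derivative bounds.

*Coverage.* On $\mathbb R^{\mathcal B}$, the function
$$f(x)=|\bar x|-t_{\mathcal B-1,1-\alpha/2}\operatorname{sd}(x)/\sqrt{\mathcal B}$$
is Lipschitz. Mollification gives a function $\Phi$ with three bounded derivatives and $1\{f\le0\}\le\Phi\le1\{f\le\tau\}$.

The replicates are i.i.d. given $\widehat\psi$, so (14) applies to $\Phi$ one coordinate at a time. For i.i.d. centered Gaussian coordinates, $\mathbb P(f\le0)\ge1-\alpha$, including when their variance is zero. Averaging over $\widehat\psi$ completes the proof. $\square$

## Appendix B Proofs of the lower bounds

### B.1 Hard systems

The problem is invariant under rotations of the state and input spaces, so we may choose $v$ and $w$. Let $\mathsf e_i$ denote coordinate vectors. Take $v=\mathsf e_1$, $Q_t=I$, $R_t=I$, $\omega_t\sim N(0,I)$, and
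$$A=\mathsf e_2\mathsf e_1^\top,\qquad B=\mathsf e_2h^\top+\sum_{l=1}^Jb_lg_l^\top,\qquad |h|=1,\quad |g_l|\le2 .$$
The vectors $b_l$ are supported on disjoint blocks of $k=\lfloor(d-2)/J\rfloor$ coordinates among $3,\dots,d$. On its block, each has independent uniform entries $\pm k^{-1/2}$, drawn once for the whole experiment. We call $b_lg_l^\top$ a *link*.

We use $J\le2$ except in B.6, where constants may depend on $J$. Thus $k\asymp d$. Every instance below has $\|B\|\le3$.

Since $AB=0$, the Riccati recursion gives $B^\top P_t=B^\top$. Therefore
$$\kappa=\Big(I+hh^\top+\sum_lg_lg_l^\top\Big)^{-1}h,\tag{15}$$
whatever the signs. Because $A$ is known, the experiment amounts to $N=nT$ observations $Bu_i+\omega_i$, with $|u_i|^2\le p$.

The signs are always integrated out of the likelihood. For any design, the resulting likelihood is smooth and positive in the parameters, and is a product of one factor for $h$ and one for each $g_l$.

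### B.2 Three information inequalities

The first lemma says that a link gives little information about $g$ until much energy has been spent along $g$.

**Lemma B.1 (Information in a link).** Let $S$ be the score for the vector $g$ of one link, with all other parameters fixed. Let $\Pi$ be a fixed linear map with $\sum_i|\Pi u_i|^2\le\mathcal E$ almost surely. Then, for any sequential design,
$$\mathbb E|\Pi S|^2\le\mathcal E\min\Big\{1,\ \frac Cd\Big(N+\mathbb E\sum_i(g^\top u_i)^2\Big)\Big\}.$$

*Proof.* The score is the conditional expectation of $\sum_iu_i\langle b,\omega_i\rangle$ given the data. This gives the bound $\mathcal E$.

For the other bound, write the observations on the link's block as
$$y_{ij}=\sigma_ja_i+\omega_{ij},\qquad a_i=g^\top u_i/\sqrt k,$$
where the $\sigma_j$ are the signs. Put $\mathcal A=\sum_ia_i^2$. Since $p\le d$, we have $\mathcal A\le CN$.

The link's likelihood is proportional to $\prod_j e^{-\mathcal A/2}\cosh(\sum_ia_iy_{ij})$. Given the first $i$ observations, the signs are therefore independent, with means
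$$\mu_{ij}=\tanh\Big(\sum_{l\le i}a_ly_{lj}\Big).$$
Put $Y_{ij}=\sum_{l\le i}y_{lj}\Pi u_l$. Differentiating the likelihood and telescoping gives
$$\Pi S=\frac1{\sqrt k}\sum_{i,j}\Big[(y_{ij}\mu_{ij}-a_i)\Pi u_i+(\mu_{ij}-\mu_{i-1,j})Y_{i-1,j}\Big].\tag{16}$$
Each summand is the projected score of the predictive density of $y_{ij}$. Given the past, these summands are centered and independent over $j$. Hence all the summands in (16) are orthogonal. We bound their two parts separately.

*First part.* The variable $y_{ij}\mu_{ij}-a_i$ is the conditional expectation of $\sigma_j\omega_{ij}$ given the first $i$ observations. Its second moment given the past is thus at most one. Also,
$$|y_{ij}\mu_{ij}-a_i|\le|y_{ij}||\mu_{i-1,j}|+|a_i|(y_{ij}^2+1).$$
Use the first bound if $|a_i|>1$ and the second otherwise. The conditional second moment is then at most $C(\mu_{i-1,j}^2+a_i^2)$.

Next, $|\mu_{ij}|\le\min\{1,\mathcal A\}+|\sum_{l\le i}a_l\omega_{lj}|$, so Doob's inequality gives $\mathbb E\max_i\mu_{ij}^2\le10\,\mathbb E\mathcal A$. The first parts therefore contribute at most $C\mathcal E\,\mathbb E\mathcal A$ to $\mathbb E|\Pi S|^2$.

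*Second part.* Put $M_{ij}=\sum_{l\le i}\omega_{lj}\Pi u_l$. By Cauchy–Schwarz,
$$|Y_{i-1,j}|^2\le2\mathcal E\sum_{l<i}a_l^2+2|M_{i-1,j}|^2 .$$
Since $(\mu_{ij})_i$ is a martingale bounded by one,
$$\mathbb E\sum_la_l^2\sum_{i>l}(\mu_{ij}-\mu_{i-1,j})^2\le\mathbb E\mathcal A .$$
So the first term in the bound on $|Y_{i-1,j}|^2$ contributes at most $C\mathcal E\,\mathbb E\mathcal A$.

For the second term, note that $|\mu_{ij}-\mu_{i-1,j}|\le\min\{2,|a_iy_{ij}|\}$. Its second moment given the past and the signs is at most $4a_i^2$. The remaining contribution is thus at most
$$C\,\mathbb E\big[\mathcal A(\mathcal E+\max_i|W_i|)\big],\qquad W_i=\frac1k\sum_j|M_{ij}|^2-\sum_{l\le i}|\Pi u_l|^2 .$$
The process $W$ is a martingale. Using $\mathbb E\max_i|M_{ij}|^2\le4\mathcal E$,
$$\mathbb EW_N^2\le\frac1{k^2}\sum_{i,j}\mathbb E\big(4|\Pi u_i|^2|M_{i-1,j}|^2+2|\Pi u_i|^4\big)\le\frac{18\mathcal E^2}k .$$
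Now apply $|W_i|\le\mathcal E+W_i^2/\mathcal E$, the bound $\mathcal A\le CN$, and Doob's inequality. The remaining contribution is at most $C\mathcal E(\mathbb E\mathcal A+N/k)$. Adding the contributions proves the lemma. $\square$

Below, the parameters have independent priors. For any one of them, $\mathcal I$ denotes the expected squared norm of its score. The other parameters are held fixed when differentiating, and the expectation includes all priors. For the vector $g$ of a link, Lemma B.1 with $\mathcal E=Np$ gives
$$\mathcal I\le Np\min\{1,CNp/d\}\le Cp^2/\delta\tag{17}$$
under every sequential design.

The *cosine prior of width $r$* has independent coordinates with density $r^{-1}\cos^2(\pi x/(2r))$ on $[-r,r]$.

**Lemma B.2 (Posterior covariance; cf. [14]).** Let $\gamma\in\mathbb R^m$ have this prior. Let $\Sigma$ be its covariance given the data and the other parameters. Then
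$$\mathbb E\operatorname{tr}\Sigma^{-1}\le\mathcal I+\frac{m\pi^2}{r^2},\qquad \mathbb E\operatorname{tr}\Sigma\ge\frac{m^2}{\mathcal I+m\pi^2/r^2}.$$

*Proof.* Let $D$ be the gradient of the log posterior density. Under the posterior, integration by parts gives $\mathbb E[(\gamma-\mathbb E\gamma)D^\top]=-I$. Hence $\Sigma^{-1}\preceq\mathbb E[DD^\top]$.

The vector $D$ is the sum of the likelihood score and the prior score. These are orthogonal under the joint law, which gives the first bound. The second follows from $\operatorname{tr}\Sigma\ge m^2/\operatorname{tr}\Sigma^{-1}$ and Jensen's inequality. $\square$

**Lemma B.3 (Alignment requires information).** Let a parameter $h$ be uniform on the unit sphere of a subspace of dimension at least $\max\{2,cp\}$, or have a cosine prior of width at most $p^{-1/2}$. If $u$ is computed from data with information $\mathcal I$ about $h$, and $|u|^2\le p$, then
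$$\mathbb E(h^\top u)^2\le C(1+\mathcal I/p).$$

*Proof.* Both priors $\Gamma$ satisfy the logarithmic Sobolev inequality
$$\int f\log f\,d\Gamma\le\frac Cp\int\frac{|\nabla f|^2}f\,d\Gamma$$
for probability densities $f$ with respect to $\Gamma$ [18]. For the sphere this is classical. For the cosine prior it is the Bakry–Émery criterion, since the negative log density has Hessian at least $\pi^2/(2r^2)$.

Apply the inequality to the posterior density, as in [15]. The expected Kullback–Leibler divergence of the posterior from the prior is then at most $C\mathcal I/p$. Both priors are centered, so Herbst's argument [18] gives $\int e^{c(h^\top u)^2}d\Gamma\le2$ for fixed $u$. The variational formula for the divergence now yields $c\,\mathbb E(h^\top u)^2\le C\mathcal I/p+\log2$. $\square$

In a passive design, an input depends on the data of a single episode. Those data have information at most $Tp$ about each link vector and about the row $h^\top$. Hence, for each vector parameter $h$ used below with a prior as in Lemma B.3,
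$$\mathbb E(h^\top u_i)^2\le C\qquad\text{in a passive design.}\tag{18}$$

### B.3 Lower bounds in Theorem 5.1

Use one link, with $g=h+\gamma$. Let $h$ be uniform on the unit sphere, and reveal it after the experiment. Give $\gamma\in\mathbb R^p$ the cosine prior of width $c_0/\sqrt p$.

By (15), the derivative of $\gamma\mapsto\kappa$ at zero is
$$-\tfrac13(I+2hh^\top)^{-1}(I+hh^\top).$$
Its singular values are at least $2/9$. The second derivative is bounded by an absolute constant on $|\gamma|\le1$. For small $c_0$, it follows that $|\kappa(\gamma)-\kappa(\gamma')|\ge|\gamma-\gamma'|/9$ on the support of the prior.

An estimator of $\kappa$ thus gives an estimator of $\gamma$ with at most 18 times its error. By Lemma B.2, the Bayes risk for $\kappa$ is at least
$$\frac{cp^2}{\mathcal I+p^2}.\tag{19}$$

Equation (17) proves the sequential bound. This also covers passive designs when $p=1$.

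For a passive design with $p\ge2$, apply (18) to $h$ and $\gamma$ to get $\mathbb E(g^\top u_i)^2\le C$. Lemma B.1 then gives
$$\mathcal I\le Np\min\{1,CN/d\}\le Cp^2/\delta_{\rm pas},$$
and (19) proves the passive bound. $\square$

### B.4 Lower bounds in Theorem 5.2

*The term $\delta/p^2$.* Take $h=w=\mathsf e_1$ and one link with $g=(1+t)\mathsf e_1$. Then $\theta=1/(2+(1+t)^2)$. Give $t$ the cosine prior of width $r=\min\{1/2,\sqrt\delta/p\}$. The derivative of $\theta$ is bounded away from zero on the support. Lemma B.2 and (17) give Bayes risk at least $cr^2$.

*The term $\delta^2/p$.* If $n\ge p+\sqrt d$, then $\delta\le1$. For $p\le2$ the previous bound suffices, so let $m=p-2\ge1$. Take
$$h=\mathsf e_1,\qquad w=\mathsf e_2,\qquad g_1=\mathsf e_1+\gamma,\qquad g_2=\mathsf e_2+\gamma'.$$
Here $\gamma$ and $\gamma'$ are supported on coordinates $3,\dots,p$. They have independent cosine priors of width $r=\sqrt{c_1\delta/p}$, with $c_1$ small. Put $\chi=\langle\gamma,\gamma'\rangle$. The Woodbury identity applied to (15) gives
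$$\theta=\frac{\chi}{2\left[(3/2+|\gamma|^2)(2+|\gamma'|^2)-\chi^2\right]}.$$
Hence $|6\theta-\chi|\le Cc_1|\chi|$. Also $\|\chi\|_4\le C\sqrt m\,r^2$.

Because the likelihood factorizes, $\gamma$ and $\gamma'$ remain independent given the data, under any sequential design. Let $\Sigma$ and $\Sigma'$ be their posterior covariances. The arithmetic–geometric mean inequality gives
$$\operatorname{Var}(\chi\mid\text{data})\ge\operatorname{tr}(\Sigma\Sigma')\ge m\det(\Sigma\Sigma')^{1/m}\ge\frac{m^3}{\operatorname{tr}\Sigma^{-1}\,\operatorname{tr}\Sigma'^{-1}}.$$
By (17), each information is at most $m/r^2$ when $c_1$ is small. Lemma B.2 and the convexity of $(x,y)\mapsto1/(xy)$ now give
$$\mathbb E\operatorname{Var}(\chi\mid\text{data})\ge mr^4/121 .$$
Every estimator therefore satisfies $6\|\widehat\theta-\theta\|_2\ge(1/11-Cc_1)\sqrt m\,r^2$. Its Bayes risk is at least $c\delta^2/p$.

*Passive designs.* For $p\le4$, the first construction gives the claim. For $p\ge5$, let $w=\mathsf e_p$. Let $h$ and $h'$ be independent and uniform on the unit spheres of two disjoint blocks of $\lfloor(p-1)/2\rfloor$ other coordinates. Take
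$$g_1=h+th',\qquad g_2=h'+w .$$
Then (15) gives $\theta=t/(9+4t^2)$, whose derivative is bounded away from zero on $[-1,1]$. For a large constant $D$, give $t$ the cosine prior of width $r$, where
$$r^2=D^{-1}\min\{1,\ 1/n+d/n^2\}.$$

Given $(h,h')$, modify the design by setting all inputs to zero from the first time that $\sum_i(h'^\top u_i)^2$ would exceed $DN$. By (18), this changes the data with probability at most $C/D$. It does not increase $\sum_i(g_1^\top u_i)^2$.

For the modified design, Lemma B.1 with $\Pi=h'^\top$ and (18) bound the information about $t$ by
$$DN\min\{1,CN/d\}\le C/r^2,$$
with $C$ independent of $D$. Its Bayes risk for $t$ is thus at least $cr^2$. Estimators may be restricted to $[-r,r]$, so the original design has Bayes risk at least $(c-4C/D)r^2$. Choose $D$ large. $\square$

### B.5 Proof of Theorem 5.3(b)

For each prior in B.4 there are a scale $\varrho$ and a number $\theta_0$ such that the Bayes risk is at least $c\varrho^2$ and $\|\theta-\theta_0\|_4\le C\varrho$.

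Suppose an estimator has error at most $c'\varrho$ with probability at least $1-c'$. Clip it to $\theta_0\pm D\varrho$. Its root mean squared error is then at most
$$\left(c'+C/D+c'^{1/4}(D+C)\right)\varrho .$$
This is impossible if $D$ is large and $c'$ is then chosen small.

Now consider an interval with coverage at least $3/4$ and expected length at most $\mathsf L$ throughout the class. By Markov's inequality, its midpoint is within $5\mathsf L$ of $\theta$ with probability at least $0.65$. The median of a constant number of independent repetitions achieves this with probability at least $1-c'$. Repetition preserves passivity and changes the rates only by constant factors. Hence $\mathsf L\ge c\varrho$ for each applicable prior, which proves the claim. $\square$

### B.6 Proof of Theorem 5.4

*(a)* If $p>N$, or if $p$ is bounded by a constant depending on $J$, the claim follows from Theorem 5.1. Assume neither holds.

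Let $h_0,\dots,h_J$ be independent and uniform on the unit spheres of disjoint blocks of $\lfloor p/(J+1)\rfloor$ coordinates. Take $h=h_0$ and $g_j=h_{j-1}+h_j$ for $1\le j\le J$.

On the span of the $h_j$, the matrix inverted in (15) is tridiagonal. Its diagonal is $(3,\dots,3,2)$ and its off-diagonal entries are one. The corner entry of its inverse has modulus equal to the reciprocal of its determinant, so
$$|h_J^\top\kappa|\ge3^{-J-1}.\tag{20}$$

Put $\Lambda=1+N^2/d$. We claim that every input $u$ in round $l$ satisfies
$$\mathbb E(h_j^\top u)^2\le C\Lambda^{l-1}\qquad\text{for all } j\ge l-1.\tag{21}$$
For $l=1$ this is (18).

Suppose the claim holds through round $l$. Fix $j\ge l$ and an input in round $l+1$. The vector $h_j$ enters only $g_j$ and, if $j<J$, $g_{j+1}$. These links involve only indices at least $l-1$. For either link, the first $l$ rounds therefore contribute at most $CN\Lambda^{l-1}$ to $\mathbb E\sum_i(g^\top u_i)^2$. The current episode contributes at most $4Tp\le CN$.

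By Lemma B.1, the available data have information at most $Cp\Lambda^l$ about $h_j$. Lemma B.3 completes the induction.

Since $|\kappa|\le1$, we may assume $|\widehat\kappa|\le1$. Treating $\sqrt p\,\widehat\kappa$ as an input in round $J+1$ gives
$$\mathbb E(h_J^\top\widehat\kappa)^2\le C\Lambda^J/p .$$
For $p$ large and $n\le c_J\sqrt d\,p^{1/(2J)}$ with $c_J$ small, this is at most $9^{-J-1}/4$. Comparison with (20) proves (a).

*(b)* Use the prior of B.3. Reveal $h$ and all state coordinates outside the link's block. Given the inputs, these carry no information about $\gamma$. The rest of an episode's cost is noncentral chi-squared, with $m=kT$ degrees of freedom and noncentrality $\lambda=\sum_t(g^\top u_t)^2$.

Its density $f_{m,\lambda}$ is a Poisson mixture of the central densities $f_{m+2i,0}$, so $\partial_\lambda f_{m,\lambda}=(f_{m+2,\lambda}-f_{m,\lambda})/2$. By joint convexity of the $\chi^2$ divergence, the Fisher information about $\lambda$ is
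$$\tfrac14\chi^2(f_{m+2,\lambda}\,\|\,f_{m,\lambda})\le\tfrac14\sup_{i\ge0}\frac2{m+2i}=\frac1{2m}.$$
Since $|\nabla_\gamma\lambda|\le4Tp$, the chain rule over episodes gives $\mathcal I\le Cnp^2/d$. Equation (19) proves (b). $\square$
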